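# How Many Observations Does An Oracle-Efficient Covariance Envelope Need? Exact Thresholds For Finite-Rank Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ noisy curves are recorded on a common grid of $N$ points. The covariance function has finite rank, its eigenfunctions have Hölder smoothness $s\ge1$, and the scores and errors are independent with four moments. We determine how many observations a procedure must read, choosing them sequentially, to estimate the covariance with oracle efficiency in the supremum norm, uniformly over a smoothness class. Our condition is sufficient for every such error law and necessary for normal errors.

With normal errors, a design fixed in advance needs a number of observations per curve of larger order than $n^{1/(2s)}\log n$. When $N\ge n^\beta$ with $\beta>1/(2s)$, sequential reading does not lower this threshold if one score is bounded. It lowers it by exactly the factor $\log n$ for normal scores, and by a power of $n$ for scores with polynomial tails. For Student scores with five degrees of freedom, $s\ge2$ and $N\ge n^{3/(2s)}$, any divergent average number per curve suffices. A two-round spline procedure attains these thresholds in time linear in its budget, without knowing the rank or the score laws. If no squared score is constant, it also yields asymptotically exact simultaneous confidence envelopes.

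**Keyword:** adaptive sampling, B-spline, confidence envelope, covariance function, functional data, minimax lower bound, oracle efficiency.

## 1 Introduction

Inference on a covariance function is simplest when the curves are observed so densely that discretization and noise can be ignored. Much of the theory of functional data asks how dense this must be ([1, 4, 5, 18]). For smoothness $s$, the usual answer is about $n^{1/(2s)}$ observations per curve, with a logarithmic factor for uniform inference.

We work in the model of Cao, Wang, Li and Yang [6],

$$Y_{ij}=m(x_j)+\Phi(x_j)^{\mathrm T}\xi_i+\sigma(x_j)\varepsilon_{ij},\qquad x_j=j/N,\quad 1\le i\le n,\ 1\le j\le N.\tag{1}$$

Here $\Phi=(\phi_1,\dots,\phi_\kappa)^{\mathrm T}$ collects finitely many rescaled eigenfunctions, and $\xi_i=(\xi_{i1},\dots,\xi_{i\kappa})^{\mathrm T}$ has independent standardized coordinates. The covariance function is $G(x,x')=\Phi(x)^{\mathrm T}\Phi(x')$. An oracle that sees the centered, noise-free curves would use

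$$\bar G(x,x')=\Phi(x)^{\mathrm T}S\,\Phi(x'),\qquad S=n^{-1}\sum_{i=1}^n\xi_i\xi_i^{\mathrm T}.$$

Propositions 2.1 and 3.1 of [6] place a tensor product spline estimator within $o_p(n^{-1/2})$ of $\bar G$, and simultaneous envelopes follow; see also [7]. For integer $s\ge2$, the conditions in [6] require $N\gg n^{3/(2s)}$. Speed is a main motivation for that estimator, but it uses all $nN$ observations.

Later work has reduced the required grid size. Berger and Holzmann [1] obtain the minimax uniform rate $N^{-s}+\{\log(nN)/(nN)\}^{s/(2s+1)}+n^{-1/2}$, with no condition on the mean. For sub-Gaussian errors they prove a central limit theorem when $N\gtrsim n^{1/(2s)}(\log n)^{1+\epsilon}$. Cai, Li and Hu [4] treat random observation times, and their dense regime also starts at $n^{1/(2s)}$ times a power of $\log n$. Both papers allow infinite rank. In both, the choice of observations does not depend on the values observed.

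In this paper we ask how many entries of $(Y_{ij})$ any procedure must read in order to match the oracle. This number bounds the running time from below. It is also the cost of the experiment when curves can be measured on demand. We give a necessary and sufficient condition on the budget, with no regularity assumption on the score distributions. The answer depends on the tails of the scores, and the lightest tail decides. In particular, the usual threshold is not intrinsic to model (1). Within the assumptions of [6], it can fall from $n^{1/(2s)}\log n$ observations per curve to an arbitrarily slowly divergent average.

The reason is that two different things must be learned. The matrix $S$ needs a few observations from every curve. The span of $\Phi$ needs a fine grid, but can be learned from the curves with the largest scores alone.

The value of extreme units is well known in selective genotyping [14]. For linear regression with observed covariates, Wang, Yang and Stufken [17] showed that selecting extremes gains a logarithm for normal covariates and a power for Student covariates. Looking briefly at every vector and closely at a few is the strategy of Krishnamurthy and Singh [12, 13] for matrix completion. We use both ideas. Here the extremes are latent and must be found in every direction of an unknown space, and we show that no sequential rule has a lower threshold. Optimal choice of time points for functional data [10] is a different problem. Adaptive choice of locations alone does not improve minimax $L^2$ rates in Hölder regression [8].

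Section 2 defines the estimator and states the results. Section 3 decomposes its error, Section 4 treats its cost and the calibration of the envelope, and Section 5 computes the thresholds in examples. The Appendix contains the proofs.

## 2 Main results

A *procedure with budget* $T\le nN$ reads at most $T$ distinct entries of $(Y_{ij})$, one after another, and returns a function $\hat G$. Each position may depend on the values already read and on an independent random seed. Both $N$ and $T$ depend on $n$. Define the *energies*

$$\mathcal E_{nk}=\max\Big\{\sum_{i=1}^nt_i\xi_{ik}^2:\ 0\le t_i\le N,\ \sum_{i=1}^nt_i\le T\Big\},\qquad\mathcal E_n=\min_{k\le\kappa}\mathcal E_{nk},$$

and put

$$\tau_n=n^{1+1/(2s)}\log n,\qquad\psi(a)=(a^{-1}\log a)^{s/(2s+1)}.$$

Then $\psi(\tau_n)\asymp n^{-1/2}$.

Let $M=\lceil T/N\rceil$ and $H=T/M$. For a vector $y$, let $\|y\|_{(M)}$ be the Euclidean norm of its $M$ entries of largest modulus, or of all its entries if there are fewer. This is a norm. The best allocation $(t_i)$ uses at most $M$ curves, and $H\le\min(N,T)\le2H$. Hence

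$$H\|(\xi_{ik})_{i\le n}\|_{(M)}^2\le\mathcal E_{nk}\le2H\|(\xi_{ik})_{i\le n}\|_{(M)}^2.\tag{2}$$

Fix $\kappa$, $\Lambda\ge1$ and $s=p-1+\nu\ge1$, where $p$ is an integer and $0<\nu\le1$. Write $|\cdot|$ for the Euclidean norm. Our assumptions are the following.

**(A1)** *The mean $m$ is arbitrary, and $0\le\sigma(x)\le\Lambda$.*

**(A2)** *The $\phi_k$ are orthogonal in $L^2[0,1]$, with $\|\phi_k\|_2\ge1/\Lambda$. For all $x,x'$ and $0\le l<p$,*

$$|\Phi(x)|\ge1/\Lambda,\qquad|\Phi^{(l)}(x)|\le\Lambda,\qquad|\Phi^{(p-1)}(x)-\Phi^{(p-1)}(x')|\le\Lambda|x-x'|^\nu.$$

**(A3)** *All the $\xi_{ik}$ and $\varepsilon_{ij}$ are independent, with mean $0$, variance $1$ and finite fourth moment. The score $\xi_{ik}$ has law $F_k$, the errors have a common law, and these laws do not depend on $n$.*

The last assumption is used only for lower bounds.

**(A4)** *The errors are normal, and $\Lambda$ exceeds a constant $\Lambda_0(s,\kappa)$.*

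Stochastic orders are uniform over all $(m,\sigma,\Phi)$ satisfying (A1) and (A2). A sequence of procedures is *oracle efficient* if $\|\hat G-\bar G\|_\infty=o_p(n^{-1/2})$ in this uniform sense.

Our estimator uses several disjoint subgrids. Let $q=\lfloor2s\rfloor+1$, $g=2q-1$ and $d=\lceil\Lambda^2\rceil$. For $1\le r\le g+3$, set

$$L_r=L=\Big\lfloor\frac{T}{4(g+2)n}\Big\rfloor\quad(r\ne3),\qquad L_3=\Big\lfloor\frac{H}{8d(g+3)}\Big\rfloor,$$

$$\Delta_r=\frac{g+3}{N}\Big\lfloor\frac{N}{(g+3)L_r}\Big\rfloor,\qquad\mathcal J_r=\{r+tN\Delta_r:\ t=0,\dots,\lfloor1/\Delta_r\rfloor-1\}.$$

The sets $\mathcal J_r$ lie in different residue classes modulo $g+3$. Since $(g+3)L_r\le N$, one has $1/(2L_r)<\Delta_r\le1/L_r$. Write $\langle f\rangle_r=\Delta_r\sum_{j\in\mathcal J_r}f(x_j)$, and regard rows of data as functions on the grid. To remove the mean, let $D_{ij}=Y_{2i,j}-Y_{2i-1,j}$ for $i\le n/2$.

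**Step 1 (screening).** Read every curve on every $\mathcal J_r$ with $r\ne3$. Let

$$\mathbf b(x)=\big(1,\sqrt2\cos\pi x,\dots,\sqrt2\cos(d-1)\pi x\big)^{\mathrm T}.$$

Let $z_i$ be the coordinatewise median of the $g$ vectors $\langle\mathbf bD_i\rangle_r$, $4\le r\le g+3$, and let $Z$ be the matrix with columns $z_i$.

**Step 2 (selection).** For $k=1,2,\dots$, let $P_k$ project $\mathbb R^d$ onto the orthogonal complement of $Zv_1,\dots,Zv_{k-1}$. Take a row of $P_kZ$ with the largest norm $\|\cdot\|_{(M)}$, and call this norm $\rho_k$. If $H\rho_k^2\le\tau_n(\log n)^{-1/2}$, stop and set $\hat\kappa=k-1$. Otherwise keep the $M$ entries of largest modulus in that row, set the others to zero, and divide by $\rho_k$ to obtain $v_k$. Necessarily $\hat\kappa\le d$. Put

$$\rho=\min_{k\le\hat\kappa}\rho_k,\qquad\hat{\mathcal E}=H\rho^2,\qquad K=\big\lceil(\hat{\mathcal E}/\log\hat{\mathcal E})^{1/(2s+1)}\big\rceil.$$

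**Step 3 (smoothing).** Read on $\mathcal J_3$ the pairs of curves in the supports of the $v_k$. For each $k\le\hat\kappa$, fit the values $\sum_iv_{ki}D_{ij}$, $j\in\mathcal J_3$, by a least squares spline $\hat f_k$ of order $p$ with $K$ equal subintervals.

**Step 4 (covariance).** Let $\bar Y_j=n^{-1}\sum_iY_{ij}$. For $r=1,2$ and every $i\le n$, let $\hat\eta_{ir}$ be the least squares fit to $(Y_{ij}-\bar Y_j)_{j\in\mathcal J_r}$ from the span of the $\hat f_k$. Set

$$\hat G_T(x,x')=\frac1{2n}\sum_{i=1}^n\{\hat\eta_{i1}(x)\hat\eta_{i2}(x')+\hat\eta_{i2}(x)\hat\eta_{i1}(x')\}.$$

If some $L_r=0$, or $\hat\kappa=0$, or $K>L_3$, or a least squares problem is singular, set $\hat G_T=0$.

Step 1 is a median of means, and Step 2 is a variant of the pivoting rule of [3]. The two subgrids in Step 4 play the role of the deleted diagonal in [6].

**Proposition 2.1.** *Assume (A1)–(A3). Suppose that*

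$$T/n\to\infty,\qquad a_n\ge\tau_n,\qquad a_n=O_p(\mathcal E_n)\tag{3}$$

*for a deterministic sequence $a_n$. Then*

$$\|\hat G_T-\bar G\|_\infty=O_p\{\psi(a_n)+T^{-1/2}+n^{-1}\}.$$

The next theorem shows that the energy limits every procedure, including one that knows $m$, $\sigma$, $\kappa$ and all the laws.

**Theorem 2.1.** *Assume (A1)–(A4), with $m\equiv0$ and $\sigma\equiv1$. There are a constant $c>0$ and a function $\epsilon(a)\to0$ as $a\to\infty$, depending only on $s$ and $\kappa$, with the following property. For every procedure with budget $T$, every $k\le\kappa$ and every $a\ge3$,*

$$\sup_\Phi P\{\|\hat G-G\|_\infty\ge c\psi(a)\}\ge P(\mathcal E_{nk}\le a)-\epsilon(a).$$

*If an envelope computed with budget $T$ has coverage at least $1-\alpha$ for every $\Phi$, then for some $\Phi$ its largest half-width is at least $c\psi(a)$ with probability at least $P(\mathcal E_{nk}\le a)-\epsilon(a)-\alpha$.*

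Our main result identifies exactly which budgets suffice.

**Theorem 2.2.** *Under (A1)–(A4), an oracle efficient sequence of procedures with budget $T$ exists if and only if*

$$T/n\to\infty\qquad\text{and}\qquad\frac{\mathcal E_n}{n^{1+1/(2s)}\log n}\to\infty\ \text{ in probability}.\tag{4}$$

*Under (A1)–(A3) alone, (4) implies that $\hat G_T$ is oracle efficient.*

**Corollary 2.1.** *Assume (A1)–(A4).*

*(a) With all the data, that is $T=nN$, oracle efficiency is possible if and only if $N\gg n^{1/(2s)}\log n$.*

*(b) If the positions read do not depend on the data, oracle efficiency requires $T/n\gg n^{1/(2s)}\log n$, whatever the score laws.*

To describe the envelope, let $\Omega$ be a centered Gaussian symmetric matrix with the same covariance as $\xi_1\xi_1^{\mathrm T}$. Let $V(x,x')$ be the variance of $\Phi(x)^{\mathrm T}\Omega\Phi(x')$. Let $Q_{1-\alpha}$ be the $1-\alpha$ quantile of $\sup_{x,x'}|\Phi(x)^{\mathrm T}\Omega\Phi(x')|V^{-1/2}(x,x')$. These are the variance function and critical value of [6]. Their estimators are given in Section 4.

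**Theorem 2.3.** *Assume (A1)–(A3), (4), and $E\xi_{1k}^4>1$ for all $k$. For $\alpha\in(0,1)$, one has $\|\hat V-V\|_\infty+|\hat Q_{1-\alpha}-Q_{1-\alpha}|=o_p(1)$. Uniformly in $(m,\sigma,\Phi)$,*

$$P\big\{|\hat G_T-G|\le n^{-1/2}\hat Q_{1-\alpha}\hat V^{1/2}\text{ on }[0,1]^2\big\}\to1-\alpha.$$

**Remark 1.** The envelope has the same asymptotic width and coverage as that of [6], although $T$ may be of far smaller order than $nN$.

**Remark 2.** Our construction uses the finite rank and the lower bound on the eigenvalues, and we make no claim for infinite rank. The lower bounds concern procedures that are valid uniformly over (A2).

## 3 Error structure for the two-round estimator

Let $\zeta_i=\xi_{2i}-\xi_{2i-1}$ and $\varepsilon'_{ij}=\varepsilon_{2i,j}-\varepsilon_{2i-1,j}$, and let $\Xi$ be the matrix with columns $\zeta_i$. Write

$$Z=A\Xi+W,\qquad A=\langle\mathbf b\Phi^{\mathrm T}\rangle_4.\tag{5}$$

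Thus screening reveals the scores through an unknown linear map $A$, with error $W$.

When $\hat\kappa=\kappa$, put $R=(\Xi v_1,\dots,\Xi v_\kappa)^{\mathrm T}$. The vector smoothed in Step 3 is

$$R\Phi(x_j)+e(x_j),\qquad e_k(x_j)=\sigma(x_j)\sum_iv_{ki}\varepsilon'_{ij}.$$

The noise has bounded variance because $|v_k|=1$, while the signal is multiplied by $R$. The first proposition says that this amplification is large in every direction. We write $s_{\min}$ for the smallest singular value.

**Proposition 3.1.** *Under (A1)–(A3) and (3), one has $a_n=O_p(\hat{\mathcal E})$. With probability tending to one, $\hat\kappa=\kappa$ and $s_{\min}(R)\ge c\rho$ for a constant $c>0$.*

Let $\Pi$ denote the spline fit in Step 3. Step 4 depends only on the span of the $\hat f_k$, so in the analysis $\hat f$ may be replaced by

$$\hat\Phi=R^{-1}\hat f=\Pi\Phi+R^{-1}\Pi e.\tag{6}$$

The bias does not involve $R$. This matters because $R$ can be badly conditioned when the scores have different tails.

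**Proposition 3.2.** *Under (A1)–(A3) and (3), one has $\|\hat\Phi-\Phi\|_\infty=O_p\{\psi(a_n)\}$.*

Finally, $\hat\eta_{ir}=\hat\Phi^{\mathrm T}\hat\xi_{ir}$. With $\Gamma_r=\langle\hat\Phi\hat\Phi^{\mathrm T}\rangle_r$, and bars denoting averages over $i$,

$$\hat\xi_{ir}=\Gamma_r^{-1}\langle\hat\Phi\Phi^{\mathrm T}\rangle_r(\xi_i-\bar\xi)+u_{ir}-\bar u_r,\qquad u_{ir}=\Gamma_r^{-1}\langle\hat\Phi\sigma\varepsilon_i\rangle_r.\tag{7}$$

The errors $u_{i1}$ and $u_{i2}$ are conditionally independent. Their variances therefore do not bias $\hat G_T$, however slowly $L$ grows.

## 4 Implementation

The only inputs besides the data are $s$, $\Lambda$ and $T$. Step 1 reads at most $2(g+2)nL\le T/2$ entries, and Step 3 reads at most $4dML_3\le T/2$. No other step reads data.

Steps 1 and 4 take $O(nL)$ elementary operations. Step 2 takes $O(n)$, by linear-time selection [2]. Step 3 takes $O(ML_3)$, because its normal equations are banded. Hence $\hat G_T$, stored as $\hat\kappa$ splines and a $\hat\kappa\times\hat\kappa$ matrix, costs $O(T)$ operations. We have not optimized the constants.

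For the envelope, put $U_i(x,x')=\hat\eta_{i1}(x)\hat\eta_{i1}(x')$ and $\hat V=n^{-1}\sum_i(U_i-\bar U)^2$. Let $\omega_1,\dots,\omega_n$ be independent standard normal variables, independent of the data. Take $\hat Q_{1-\alpha}$ to be the conditional $1-\alpha$ quantile of

$$\Big\|(n\hat V)^{-1/2}\sum_i\omega_i(U_i-\bar U)\Big\|_\infty.\tag{8}$$

This field is generated by a Gaussian vector of dimension $\hat\kappa(\hat\kappa+1)/2$, and simulating it needs no further observations.

## 5 Examples

Write $N_0=n^{1/(2s)}\log n$ for the threshold in Corollary 2.1.

**Corollary 5.1.** *Assume (A1)–(A4) and $N\ge n^\beta$ for some $\beta>1/(2s)$. Suppose that each $F_k$ is of a type listed in Table 1. Then oracle efficiency with budget $T$ is possible if and only if $T/n$ is of larger order than each of the corresponding $\kappa$ thresholds.*

Table 1: Thresholds for the average number of observations read per curve. Tail conditions refer to $t\to\infty$.

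| Score law | Threshold for $T/n$ |
|---|---|
| bounded | $n^{1/(2s)}\log n$ |
| $-\log P(\lvert\xi\rvert>t)\asymp t^\gamma$, $\gamma>0$ | $n^{1/(2s)}(\log n)^{1-2/\gamma}$ |
| normal ($\gamma=2$) | $n^{1/(2s)}$ |
| $P(\lvert\xi\rvert>t)\asymp t^{-\delta}$, $\delta>4$ | $\max\{1,\ N_0n^{-2/\delta},\ N_0(N_0/N)^{2/(\delta-2)}\}$ |

Suppose that $s\ge2$ and $N\ge n^{3/(2s)}$, as in [6], and that all scores have tail index $\delta\in(4,6)$. The last threshold then equals $1$ for large $n$. Thus $T=n\log\log n$ suffices, whereas $T=O(n)$ does not.

For instance, take $s=2$ and standardized $t_5$ scores. Under its grid condition, the estimator of [6] reads more than $n^{7/4}$ entries. Any design fixed in advance needs more than $n^{5/4}\log n$. Two rounds need only $n$ times a divergent factor.

## APPENDIX

Below, $c$ and $C$ are positive constants that do not depend on $n,N,T,m,\sigma$ or $\Phi$. We abbreviate "with probability tending to one" to w.h.p.

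### A.1 Preliminaries

We use two inequalities for independent variables $X_i$. If they are centered, the Fuk–Nagaev inequality [15] states that

$$P\Big(\Big|\sum X_i\Big|\ge t\Big)\le Ct^{-4}\sum EX_i^4+2\exp\Big(-ct^2\Big/\sum EX_i^2\Big).\tag{A.1}$$

Let $\mathcal C(X;t)=\sup_xP(x\le X\le x+t)$. For $0<t_0\le t$, the Kolmogorov–Rogozin inequality [16] states that

$$\mathcal C\Big(\sum X_i;t\Big)\le C\,\frac t{t_0}\Big[\sum\{1-\mathcal C(X_i;t_0)\}\Big]^{-1/2}.\tag{A.2}$$

The point of the $r$th subgrid with index $t$ lies in $(t\Delta_r,(t+1)\Delta_r]$. So for $f$ with total variation $\mathrm{TV}(f)$,

$$\Big|\langle f\rangle_r-\int_0^1f\Big|\le\Delta_r\{\mathrm{TV}(f)+\|f\|_\infty\}.\tag{A.3}$$

**Lemma A.1.** *Let $B_J$ be the B-splines of Step 3. If $K\Delta_3$ is less than a small constant, then $\Pi$ is well defined, and*

$$\|\Pi y\|_\infty\le CK\max_J|\langle B_Jy\rangle_3|,\qquad\|\Pi\Phi-\Phi\|_\infty\le CK^{-s}.$$

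*Proof.* The inverse of the matrix $(\int B_JB_{J'})$ has maximum absolute row sum at most $CK$ ([6], Lemma A.2). By (A.3) and bandedness, $(\langle B_JB_{J'}\rangle_3)$ differs from that matrix by at most $C\Delta_3$ in the same norm. Its inverse therefore also has norm at most $CK$. The $B_J$ are nonnegative and sum to one, which gives the first bound.

Each support contains at most $C/(K\Delta_3)$ subgrid points, so $\|\Pi y\|_\infty\le C\|y\|_\infty$. Each $\phi_k$ is within $CK^{-s}$ of a spline ([9], p. 149), and $\Pi$ reproduces splines. The second bound follows. □

**Lemma A.2.** *Let $\mu=\inf_{|u|=1}\|u^{\mathrm T}\Xi\|_{(M)}$. Under (A3) and (3), one has $a_n=O_p(H\mu^2)$.*

*Proof.* Call a sequence $X_n$ *large* if $(a_n/H)^{1/2}=O_p(X_n)$. By (2), $\|(\xi_{ik})_{i\le n}\|_{(M)}$ is large for every $k$. For fixed $c\in(0,1)$, split $\{1,\dots,n\}$ into $J=\lceil2/c\rceil$ blocks of size at most $cn$. Independence and the triangle inequality give

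$$P\{\|(\xi_{ik})_{i\le cn}\|_{(M)}\le t\}^J\le P\{\|(\xi_{ik})_{i\le n}\|_{(M)}\le Jt\}.$$

Thus $\|(\xi_{ik})_{i\le cn}\|_{(M)}$ is large too.

For $\theta\in\{-1,1\}^\kappa$, let $X_i^{k,\theta}=|\zeta_{ik}|\,1\{\theta_l\zeta_{il}\ge0\text{ for all }l\}$. A score takes each sign with positive probability, and the coordinates of $\zeta_i$ are independent and symmetric. Hence, for some $c_1\in(0,1)$ and all $t\ge0$,

$$P(X_i^{k,\theta}>t)\ge2^{-\kappa}P(|\zeta_{ik}|>t)\ge c_1P(|\xi_{ik}|>t).$$

So $X_i^{k,\theta}$ stochastically dominates $|\xi_{ik}|$ multiplied by an independent Bernoulli$(c_1)$ variable. Among $i\le n/2$, at least $c_1n/4$ of these Bernoulli variables equal one w.h.p. The norm is monotone in the moduli of the entries, so $\|X^{k,\theta}\|_{(M)}$ is large.

Given a unit vector $u$, let $\theta$ be its sign pattern and let $k$ maximize $|u_k|$. Then $|u^{\mathrm T}\zeta_i|\ge\kappa^{-1/2}X_i^{k,\theta}$ for all $i$. Therefore $\mu\ge\kappa^{-1/2}\min_{k,\theta}\|X^{k,\theta}\|_{(M)}$, which is large. □

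Let $\mathcal V$ be the set of unit vectors with at most $M$ nonzero entries, so that $\|y\|_{(M)}=\max_{v\in\mathcal V}y^{\mathrm T}v$.

**Lemma A.3.** *Assume (A1)–(A3) and $T/n\to\infty$, and let $w=\max_{v\in\mathcal V}|Wv|$. For large $n$, one has $c\le s_{\min}(A)\le\|A\|\le C$ and $E|z_i|^4\le C$. Moreover, $Hw^2=O_p(\tau_n/\log n)$.*

*Proof.* For $|u|=1$, the function $f=u^{\mathrm T}\Phi$ has $\|f\|_2\ge1/\Lambda$ and $\|f'\|_2\le\Lambda$. By integration by parts and Bessel's inequality, its squared cosine coefficients of index at least $d$ sum to at most $\Lambda^2/(\pi d)^2\le1/(2\Lambda^2)$. Thus $|\int\mathbf bf|^2\ge1/(2\Lambda^2)$, and (A.3) gives the bounds on $A$.

The moment bound follows from $|z_i|\le\sum_{r\ge4}|\langle\mathbf bD_i\rangle_r|$ and Minkowski's inequality.

The screening subgrids are translates of one another by at most $g/N$. Hence $\|\langle\mathbf b\Phi^{\mathrm T}\rangle_r-A\|\le C/N$ for $r\ge4$. The vectors $\langle\mathbf b\sigma\varepsilon'_i\rangle_r$ are independent over $r$, and their coordinates have variance at most $C/L$.

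The median of $g$ such coordinates can exceed $n^{1/(4s)}L^{-1/2}$ in modulus only if $q$ of them do. By Chebyshev's inequality this has probability at most $Cn^{-q/(2s)}=o(1/n)$. Thus w.h.p., for all $l$ and $i$,

$$|W_{li}|\le C|\zeta_i|/N+n^{1/(4s)}L^{-1/2}.$$

Since $H\le N$ and $HM=T\le CnL$,

$$Hw^2\le CHN^{-2}\sum_i|\zeta_i|^2+CHMn^{1/(2s)}/L=O_p(n^{1+1/(2s)}).\qquad\square$$

### A.2 Proof of Proposition 3.1

We first show that, whenever $\rho_1,\dots,\rho_k>0$,

$$s_{\min}(Zv_1,\dots,Zv_k)\ge c\min_{l\le k}\rho_l.\tag{A.4}$$

By construction $|P_lZv_l|\ge\rho_l$, and $|P_lZv|\le\sqrt d\,\rho_l$ for every $v\in\mathcal V$. Gram–Schmidt orthogonalization gives

$$(Zv_1,\dots,Zv_k)=O\,\mathrm{diag}(|P_lZv_l|)\,B.$$

Here $O$ has orthonormal columns, and $B$ is unit upper triangular with $|B_{ll'}|\le|P_lZv_{l'}|/|P_lZv_l|\le\sqrt d$. Hence $\|B^{-1}\|\le C$, which proves (A.4).

Suppose that Step 2 has reached an index $k\le\kappa$. The range of $A$ has dimension $\kappa$, so it contains a unit vector $u$ with $P_ku=u$. This vector satisfies $|A^{\mathrm T}u|\ge c$. By (5),

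$$\sqrt d\,\rho_k\ge\max_{v\in\mathcal V}u^{\mathrm T}Zv\ge c\mu-w.$$

Lemmas A.2 and A.3 give $w=o_p(\mu)$ and $\tau_n=O_p(H\mu^2)$. So w.h.p. the first $\kappa$ steps are all accepted, and $\rho_k\ge c\mu$ for $k\le\kappa$.

If $\rho_{\kappa+1}=0$, the selection stops. Otherwise define $v_{\kappa+1}$ by the rule of Step 2. The matrix $A\Xi(v_1,\dots,v_{\kappa+1})$ has rank at most $\kappa$, so (5) and (A.4) yield $\min_{l\le\kappa+1}\rho_l\le Cw$. Since $w=o_p(\mu)$, the minimum is attained at $\kappa+1$ w.h.p. Thus $H\rho_{\kappa+1}^2=O_p(\tau_n/\log n)$, and $\hat\kappa=\kappa$ w.h.p.

It follows that $\rho\ge c\mu$ w.h.p., and hence $a_n=O_p(\hat{\mathcal E})$. Finally, $AR^{\mathrm T}=(Z-W)(v_1,\dots,v_\kappa)$. By (A.4), $\|A\|s_{\min}(R)\ge c\rho-\sqrt\kappa\,w$, and $w=o_p(\rho)$. □

### A.3 Proofs of Propositions 3.2 and 2.1

*Proof of Proposition 3.2.* By (2), $\mathcal E_n=O_p(nH)$, so (3) implies $H\ge cn^{1/(2s)}\log n$. In particular $\Delta_3\asymp1/H$. Also $\rho^2\le\sum_i|z_i|^2=O_p(n)$, and $\hat{\mathcal E}\ge n$ by the stopping rule. Therefore

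$$K^{2s+1}=O_p(nH/\log n)=O_p\{(H/\log n)^{2s+1}\}.$$

So $K\Delta_3=o_p(1)$, and Lemma A.1 applies w.h.p. By Proposition 3.1,

$$K^{-s}\le\psi(\hat{\mathcal E})=O_p\{\psi(a_n)\}=O_p(n^{-1/2}).\tag{A.5}$$

This bounds the bias in (6).

For the noise, condition on the scores and on the errors in the screening subgrids. This fixes $K$, $R$ and the $v_k$. Each $K\langle B_Je_k\rangle_3$ is then a sum of the independent centered variables $K\Delta_3B_J(x_j)v_{ki}\sigma(x_j)\varepsilon'_{ij}$. Their variances sum to at most $CK/H$. Since $|v_k|=1$ and $|v_{ki}|\le|z_i|/\rho$, their fourth moments sum to at most $C(K/H)^3\max_i|z_i|^2/\rho^2$.

Apply (A.1) with $t=C_1(K\log\hat{\mathcal E}/H)^{1/2}$, and sum over $k$ and $J$. The conditional probability that $\max_{k,J}K|\langle B_Je_k\rangle_3|>t$ is at most

$$CK^2\hat{\mathcal E}^{-1}\max_i|z_i|^2+CK\hat{\mathcal E}^{-cC_1^2}.$$

The second term tends to zero if $C_1$ is large. For the first, note that $K^2/\hat{\mathcal E}\le CK^{1-2s}/\log n$, and that $\max_i|z_i|^2=O_p(n^{1/2})$ by Lemma A.3. By (A.5) the first term is $O_p(n^{1/(2s)-1/2}/\log n)$, which is $o_p(1)$ because $s\ge1$.

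Consequently, w.h.p.,

$$\|R^{-1}\Pi e\|_\infty\le Ct/\rho=CC_1(K\log\hat{\mathcal E}/\hat{\mathcal E})^{1/2}\le C\psi(\hat{\mathcal E}).$$

Together with (A.5), this proves the proposition. □

*Proof of Proposition 2.1.* By Proposition 3.2 and (A.3), for $r=1,2$ one has $\|\Gamma_r^{-1}\|+\|\hat\Phi\|_\infty\le C$ w.h.p., and

$$\Gamma_r^{-1}\langle\hat\Phi\Phi^{\mathrm T}\rangle_r=I+O_p\{\psi(a_n)\}.$$

Condition on the scores and on all errors outside $\mathcal J_1\cup\mathcal J_2$. This fixes $\hat\Phi$. The $u_{ir}$ are then centered and independent over $(i,r)$. On the event above, their conditional second and fourth moments are at most $C/L$ and $C/L^2$.

Computing conditional variances shows that each of

$$\bar u_r,\qquad n^{-1}\sum_i(\xi_i-\bar\xi)u_{ir}^{\mathrm T},\qquad n^{-1}\sum_iu_{i1}u_{i2}^{\mathrm T}$$

is $O_p\{(nL)^{-1/2}\}=O_p(T^{-1/2})$. Since $|\bar\xi|^2=O_p(1/n)$, (7) gives

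$$n^{-1}\sum_i\hat\xi_{i1}\hat\xi_{i2}^{\mathrm T}=S+O_p\{\psi(a_n)+T^{-1/2}+n^{-1}\}.$$

Symmetrize, multiply by $\hat\Phi(x)^{\mathrm T}$ and $\hat\Phi(x')$, and use Proposition 3.2 again. □

### A.4 Proof of Theorem 2.1

The prior with independent signs used below is standard for supremum norm bounds; see [11]. We adapt it to sequential reading. Without loss of generality, exactly $T$ entries $(i_t,j_t)$ are read.

**Lemma A.4.** *In the setting of Theorem 2.1, let $\mathcal B$ be an event determined by the scores and the seed, on which every run of the procedure has $\sum_t\xi_{i_tk}^2\le a$. Then*

$$P\{\|\hat G-G\|_\infty\ge c\psi(a)\}\ge P(\mathcal B)-\epsilon(a)$$

*for some $\Phi$ satisfying (A2). The same holds with $\bar G$ in place of $G$, if $P(S_{kk}<1/2)$ is subtracted on the right.*

*Proof.* We may assume that $a$ is large, by setting $\epsilon(a)=1$ otherwise.

*The alternatives.* Let $\phi_l^0$ be $l^{-1}$ times the orthonormal Legendre polynomial of degree $l-1$ on $[0,1]$, so that $\phi_1^0\equiv1$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ that is orthogonal to all polynomials of degree less than $\kappa$. In this proof, let

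$$K=\lceil(a/\log a)^{1/(2s+1)}\rceil,\qquad h=c_0K^{-s},\qquad\varphi_J(x)=\varphi(Kx-J+1).$$

Since $h^2a/K\le c_0^2\log a$, we can choose $c_0\le1/2$, depending only on $s$, so that

$$h^2a/K\le(\log K)/8.\tag{A.6}$$

For $\theta\in\{-1,1\}^K$, obtain $\Phi^\theta$ from $\Phi^0$ by adding $h\sum_J\theta_J\varphi_J$ to the $k$th coordinate. The coordinates remain orthogonal, with norms at least $1/\kappa$, and $|\Phi^\theta|\ge1/2$. The perturbation has bounded derivatives of all orders below $p$. The increments of its $(p-1)$th derivative are at most $CK^{-\nu}\min(1,K|x-x'|)\le C|x-x'|^\nu$. So (A2) holds if $\Lambda_0$ is large enough.

*An accurate estimator recovers $\theta$.* For any $\kappa\times\kappa$ matrix $S'$,

$$\iint\varphi_J(x)\,\Phi^\theta(x)^{\mathrm T}S'\Phi^\theta(x')\,\phi_k^0(x')\,dx\,dx'=\theta_J\,\frac{h\|\varphi\|_2^2}{Kk^2}\,S'_{kk}.$$

Replacing the kernel by $\hat G$ changes the integral by at most $K^{-1}$ times their uniform distance. Suppose that $S'_{kk}\ge1/2$ and that this distance is less than $h\|\varphi\|_2^2/(2\kappa^2)$, a quantity at least $c\psi(a)$. Then the signs of the $K$ integrals computed from $\hat G$ equal $\theta$. We apply this with $S'=I$ and with $S'=S$.

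*No procedure recovers $\theta$.* Give $\theta$ the uniform prior. Condition on the scores and the seed, and suppose that $\mathcal B$ holds. Put $b_{tJ}=\xi_{i_tk}\varphi_J(x_{j_t})$. For each $t$, at most one of these numbers is nonzero, and $\sum_{t,J}b_{tJ}^2\le a$. The $t$th reading is equivalent to

$$y_t=h\sum_J\theta_Jb_{tJ}+\varepsilon_{i_tj_t}.$$

The $b_{tJ}$ are functions of $y_1,\dots,y_{t-1}$, and the new error is standard normal given the past. So the likelihood is proportional to $\exp(\sum_J\theta_J\ell_J)$, where

$$\ell_J=h\sum_tb_{tJ}y_t=\theta_Jh^2\sum_tb_{tJ}^2+hX_J,\qquad X_J=\sum_tb_{tJ}\varepsilon_{i_tj_t}.$$

By orthogonality of martingale increments, $\sum_JEX_J^2\le a$. Hence, by (A.6),

$$E\Big(hK^{-1}\sum_J|X_J|\Big)\le h(a/K)^{1/2}\le\{(\log K)/8\}^{1/2}.$$

Markov's inequality and (A.6) now give $K^{-1}\sum_J|\ell_J|\le(\log K)/4$, except with probability at most $(8/\log K)^{1/2}$.

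The function $t\mapsto\log(1+e^{-2t})$ is convex and decreasing. So when this bound holds, the largest posterior probability of any $\theta$ is

$$\prod_J(1+e^{-2|\ell_J|})^{-1}\le(1+K^{-1/2})^{-K}.$$

On $\mathcal B$, every rule therefore recovers $\theta$ with conditional probability at most

$$\epsilon(a)=(8/\log K)^{1/2}+(1+K^{-1/2})^{-K},$$

which tends to zero. Both assertions hold on average over $\theta$, and hence each holds for some $\theta$. □

*Proof of Theorem 2.1.* A procedure reads at most $N$ entries of each curve and $T$ in all, so $\sum_t\xi_{i_tk}^2\le\mathcal E_{nk}$. Apply Lemma A.4 with $\mathcal B=\{\mathcal E_{nk}\le a\}$. For an envelope, take $\hat G$ to be its midpoint. □

### A.5 Proofs of Theorems 2.2 and 2.3

**Lemma A.5.** *Assume (A3) and (A4), that $\xi_{11}^2$ is not constant, and that $T\le C_0n$. Let $m\equiv0$, $\sigma\equiv1$ and $\Phi=\Phi^0$. There is $c_2>0$ such that, for large $n$, every procedure satisfies*

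$$P(\|\hat G-\bar G\|_\infty>c_2n^{-1/2})\ge1/4.$$

*Proof.* Reveal the seed and all $\xi_{ik}$ with $k\ge2$. A reading from curve $i$ is then equivalent to $\xi_{i1}+\varepsilon_{ij}$. Let $t_i$ be the number of these readings and $y_i$ their sum. The likelihood factorizes, so the $\xi_{i1}$ are independent under the posterior, with laws proportional to

$$\exp(y_i\xi-t_i\xi^2/2)\,F_1(d\xi).\tag{A.7}$$

Orthogonality of martingale increments gives $E\sum_i(y_i-t_i\xi_{i1})^2\le T$. Therefore

$$E\sum_i\{t_i+\xi_{i1}^2+(y_i-t_i\xi_{i1})^2\}\le(2C_0+1)n.$$

By Markov's inequality, there is a constant $C_2$ such that, with probability at least $1/2$, at least $n/2$ curves have $t_i+|y_i|\le C_2$. This event is determined by what has been observed.

For each such curve, the normalizing constant in (A.7) is at most $\exp(C_2^2/2)$, because either $t_i\ge1$ or $t_i=y_i=0$. The posterior density with respect to $F_1$ is thus bounded below on bounded sets. Since $\xi_{11}^2$ is not constant, there are two bounded sets of positive $F_1$-mass whose squares are more than some $t_0>0$ apart. So $\mathcal C(\xi_{i1}^2;t_0)\le1-c$ under the posterior.

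Now $\iint\bar G=n^{-1}\sum_i\xi_{i1}^2$. Apply (A.2) with $t=2c_2\sqrt n$. On the event above, the posterior probability that $|\iint(\hat G-\bar G)|\le c_2n^{-1/2}$ is at most $Cc_2$. Choose $c_2$ so that $Cc_2\le1/2$. □

*Proof of Theorem 2.2.* If (4) holds, there is a deterministic $a_n\gg\tau_n$ with $P(\mathcal E_n\ge a_n)\to1$. Then $\psi(a_n)=o(n^{-1/2})$, and Proposition 2.1 shows that $\hat G_T$ is oracle efficient.

Suppose that the second condition in (4) fails. Then for some $k$, $C$ and $c$, one has $P(\mathcal E_{nk}\le C\tau_n)\ge c$ along a subsequence. Since $\psi(C\tau_n)\asymp n^{-1/2}$ and $P(S_{kk}<1/2)\to0$, Lemma A.4 rules out oracle efficiency.

Finally, suppose that the second condition holds but $T\le C_0n$ along a subsequence. If $\xi_{11}^2$ were constant, then $\mathcal E_n\le T$, contradicting the second condition. So Lemma A.5 applies, and again rules out oracle efficiency. □

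*Proof of Theorem 2.3.* By the Arzelà–Ascoli theorem, it suffices to consider sequences of parameters along which $\Phi$ converges uniformly. The limit retains the orthogonality and the lower bounds in (A2).

Let $\Sigma$ be the covariance of $\xi_1\xi_1^{\mathrm T}$ on the space of symmetric matrices. The variables $\xi_{1k}\xi_{1l}$, $k\le l$, are uncorrelated and have positive variances, so $\Sigma$ is nonsingular. Hence $V(x,x')\ge c|\Phi(x)|^2|\Phi(x')|^2\ge c$.

The supremum defining $Q_{1-\alpha}$ is a norm of $\Omega$, because the $\phi_k$ are linearly independent. Its distribution function is therefore continuous and strictly increasing on $(0,\infty)$, also for the limiting $\Phi$. Since $\sqrt n(S-I)$ converges in law to $\Omega$, Theorem 2.2 gives the stated coverage when the true $V$ and $Q_{1-\alpha}$ are used.

By (7) and the moment bounds in Section A.3, $n^{-1}\sum_i|\hat\xi_{i1}-\xi_i|^4=o_p(1)$. By Hölder's inequality and the law of large numbers, the sample covariance $\hat\Sigma$ of the matrices $\hat\xi_{i1}\hat\xi_{i1}^{\mathrm T}$ converges to $\Sigma$ in probability. Together with Proposition 3.2, this gives $\|\hat V-V\|_\infty=o_p(1)$.

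Given the data, the field in (8) equals $\hat\Phi(x)^{\mathrm T}\hat\Omega\hat\Phi(x')\hat V^{-1/2}(x,x')$ with $\hat\Omega\sim N(0,\hat\Sigma)$. Represent $\hat\Omega$ and $\Omega$ as $\hat\Sigma^{1/2}$ and $\Sigma^{1/2}$ applied to one standard normal vector. The two suprema then differ by $o_p(1)$, so $\hat Q_{1-\alpha}-Q_{1-\alpha}=o_p(1)$. Slutsky's lemma completes the proof. □

### A.6 Proofs of Corollaries 2.1 and 5.1

*Proof of Corollary 2.1.* If $T=nN$, then $\mathcal E_{nk}=N\sum_i\xi_{ik}^2=nN\{1+o_p(1)\}$. This gives (a).

In (b), the numbers $t_i$ of entries read depend only on the seed. If $T\le C\tau_n$ along a subsequence, the event $\mathcal B=\{\sum_it_i\xi_{i1}^2\le2C\tau_n\}$ has probability at least $1/2$. Lemma A.4 then rules out oracle efficiency. □

*Proof of Corollary 5.1.* Put $y=n/M\asymp\min(n,nN/T)$. Let $\chi(y)$ equal $1$, $(\log ey)^{2/\gamma}$ or $y^{2/\delta}$ for the bounded, exponential and polynomial types respectively. We claim that $\mathcal E_{nk}/\{T\chi(y)\}$ and its reciprocal are both $O_p(1)$.

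For the upper bound, take $t=C\chi(y)$ with $C$ large. Integrating the tail gives $E(\xi_{1k}^2-t)_+\le Ct/y$ in each case. Hence

$$\|(\xi_{ik})_{i\le n}\|_{(M)}^2\le Mt+\sum_i(\xi_{ik}^2-t)_+=O_p\{M\chi(y)\}.$$

For the lower bound, count the indices with $\xi_{ik}^2>\epsilon\chi(y)$, for small $\epsilon>0$. The count is binomial, with mean at least $cn$, $c(nM)^{1/2}$ or $c\min(n,\epsilon^{-\delta/2}M)$ respectively. In each case the mean is at least $cM$, and it is arbitrarily large when $\epsilon$ is small and $n$ is large. By Chebyshev's inequality, the count is at least $cM/2$ with probability arbitrarily close to one. The claim now follows from (2).

So (4) holds if and only if $T/n\to\infty$ and, for each score,

$$(T/n)\,\chi\{\min(n,nN/T)\}\gg N_0.\tag{A.8}$$

For the bounded and polynomial types, solving (A.8) gives the entries of Table 1.

For the exponential type, consider first the indices $n$ with $T/n\le N_0\log n$. There $N\ge n^\beta$ gives $\log ey\asymp\log n$, and (A.8) becomes the stated condition. Along the remaining indices, both (A.8) and the stated condition hold. □

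## References

[1] Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

[2] Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L. and Tarjan, R. E. (1973). Time bounds for selection. *Journal of Computer and System Sciences* **7**, 448–461.

[3] Businger, P. and Golub, G. H. (1965). Linear least squares solutions by Householder transformations. *Numerische Mathematik* **7**, 269–276.

[4] Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

[5] Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* **39**, 2330–2355.

[6] Cao, G., Wang, L., Li, Y. and Yang, L. Spline confidence envelopes for covariance function in dense functional/longitudinal data. Technical Report RM 689, Department of Statistics and Probability, Michigan State University.

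[7] Cao, G., Wang, L., Li, Y. and Yang, L. (2016). Oracle-efficient confidence envelopes for covariance functions in dense functional data. *Statistica Sinica* **26**, 359–383.

[8] Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems* **18**.

[9] de Boor, C. (2001). *A Practical Guide to Splines*. Springer, New York.

[10] Ji, H. and Müller, H. G. (2017). Optimal designs for longitudinal and functional data. *Journal of the Royal Statistical Society, Series B* **79**, 859–876.

[11] Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications* **38**, 737–743.

[12] Krishnamurthy, A. and Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. arXiv:1304.4672.

[13] Krishnamurthy, A. and Singh, A. (2014). On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619.

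[14] Lander, E. S. and Botstein, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics* **121**, 185–199.

[15] Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability* **7**, 745–789.

[16] Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory of Probability and Its Applications* **6**, 97–99.

[17] Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* **114**, 393–405.

[18] Zhang, X. and Wang, J. L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics* **44**, 2281–2321.
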